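# Approximation of Critical Smoothness Classes by Deep Rectifier Networks on Inner Uniform Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ali and Nouy showed that rectifier networks with $n$ weights approximate Besov functions on the critical line $1/\tau=\alpha/d+1/p$ at rate $\alpha/d$ in $L^p$, on $(\varepsilon,\delta)$- or Lipschitz domains. We study how far the assumption on the domain can be relaxed when smoothness is measured along segments inside the domain. To a bounded inner uniform domain in $\mathbb R^d$, $d\ge2$, we assign the dimension $\lambda<d$ of the set where it nearly touches itself. For $1\le p<\infty$ and $0\le\theta\le1$, networks of depth $O(n^\theta)$ attain the rate $\min\{\alpha/d,\,(1+\theta)(d-\lambda)/(p\lambda)\}$. This rate is exact on a bi-Lipschitz image of the domain with distortion arbitrarily close to one. Exactness holds for ReLU networks at every $\theta$, and for higher powers at bounded and at unrestricted depth. For $p=\infty$ and $\alpha\ge d$, a bounded domain that is inner uniform, or planar and simply connected, satisfies the $(\varepsilon,\delta)$-condition if and only if the worst-case error tends to zero on all its bi-Lipschitz images.

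## 1. Introduction

A neural network is a function on all of $\mathbb R^d$. To approximate a function given on a domain $\Omega$, one usually extends it first, and the geometry of $\Omega$ then affects only constants. This approach fails on a domain with a crack, where a smooth function may take different values on the two sides. The network must then spend weights on the position of the crack. We determine this cost and the extent to which depth reduces it.

### Contribution

We first recall what is known. Complexity always means the number of nonzero weights.

Ali and Nouy [1] obtained the rate $\alpha/d$ for $B^\alpha_\tau(L^\tau(\Omega))$ in $L^p(\Omega)$, $1<p\le\infty$, on the critical line. They use an extension operator, and assume the $(\varepsilon,\delta)$-condition for $\tau\le1$ and a Lipschitz boundary for $\tau>1$. On the cube, strictly above the critical line and for $\tau\ge1$, very deep networks have the exact rate $2\alpha/d$ [22, 14, 21]. Siegel [15] showed that this doubling fails for $W^{d,1}$ in $L^\infty$. The deep network results on irregular sets that we know concern $(\varepsilon,\delta)$-domains [8] or functions that extend to the ambient space [13, 10].

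Classical widths do not require extension: for Sobolev classes on John domains they have the same order as on the cube [20]. The closest result on the cost of geometry is due to Petersen and Voigtlaender [12], who treat piecewise smooth functions with a jump across a hypersurface. There the hypersurface varies with the function and the lower bounds assume quantized weights.

Here the domain is fixed and the weights are arbitrary real numbers. For every bounded inner uniform domain, we determine the worst critical ReLU rate over its bi-Lipschitz images as a function of the depth. Three consequences stand out.

- For $p<\infty$, the rate $\alpha/d$ persists on some domains that have no extension operator.
- On such domains polynomial depth can be necessary for this rate, whereas [1] needs at most logarithmic depth.
- For $p=\infty$ and $\alpha\ge d$, the $(\varepsilon,\delta)$-condition is the weakest possible bi-Lipschitz invariant assumption among bounded inner uniform domains, and among bounded simply connected planar domains.

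### Outline

Sections 1.1 and 1.2 fix the setting, and Section 1.3 states the results. Section 2 collects facts on networks. Section 3 constructs a piecewise polynomial expansion adapted to the domain. Section 4 proves the direct estimate and Section 5 its optimality.

### Notation and Terminology

Throughout, $d\ge2$ and $\Omega\subset\mathbb R^d$ is bounded, open and connected. The inner distance $\mathrm d_\Omega(x,y)$ is the infimum of the lengths of paths from $x$ to $y$ in $\Omega$. A map is $b$-bi-Lipschitz if it is a homeomorphism of $\mathbb R^d$ which, together with its inverse, is $b$-Lipschitz. Dyadic cubes are half-open, and those of level $j$ have side $2^{-j}$. Constants in $\lesssim$ and $O(\cdot)$ may depend on the domain and on fixed parameters.

**Definition 1.1 (Inner Uniform Domain).** We call $\Omega$ *inner uniform* if there is $A\ge1$ with the following property. Any $x,y\in\Omega$ are joined in $\Omega$ by a path $\Gamma$ of length at most $A\,\mathrm d_\Omega(x,y)$ such that
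$$\operatorname{dist}(z,\partial\Omega)\ge A^{-1}\min\{\operatorname{len}\Gamma_{xz},\operatorname{len}\Gamma_{zy}\},\qquad z\in\Gamma .$$

A bounded domain is an $(\varepsilon,\delta)$-domain exactly when it is inner uniform and *quasiconvex*, meaning $\mathrm d_\Omega(x,y)\lesssim|x-y|$; see [18]. Every simply connected planar John domain is inner uniform [19].

**Definition 1.2 (Self-Contact Dimension).** For $0<s<R$, let
$$K(s,R):=\{x\in\Omega:\ |x-y|\le s\text{ and }\mathrm d_\Omega(x,y)\ge R\text{ for some }y\in\Omega\}.$$
Let $\lambda=\lambda(\Omega)$ be the infimum of all $\mu>0$ such that every $s$-separated subset of $K(s,R)\cap B(z,R)$ has $O((R/s)^\mu)$ points, uniformly in $z,s,R$.

The sets $K(s,R)$ are a quantitative version of the two-sided boundary points studied in [5]. A $b$-bi-Lipschitz map sends $K(s,R)$ into the set $K(bs,R/b)$ of the image. Hence $\lambda$ is a bi-Lipschitz invariant, as are inner uniformity and quasiconvexity. Quasiconvex domains have $\lambda=0$. Inner uniform domains have $\lambda<d$, by Lemma 3.1.

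### 1.1. Neural Networks

We use the networks of [1]. A network of depth $L$ is a composition of $L$ affine maps. Between consecutive maps, each coordinate passes through the identity or through $\rho_r(t)=\max\{0,t\}^r$. Its *weights* are the nonzero matrix entries; biases are not counted.

Let $\mathsf{RePU}^r_{n,L}$ be the set of functions $\mathbb R^d\to\mathbb R$ realized with at most $n$ weights and depth at most $L$. The case $r=1$ is ReLU. These sets are translation invariant. A network with more layers than weights is constant, so $L=n$ imposes no restriction.

### 1.2. Approximation Rates

Let $\alpha>0$, $1\le p\le\infty$, $1/\tau=\alpha/d+1/p$ and $m=\lfloor\alpha\rfloor+1$. Let $\Delta_h^m(f,x,\Omega)$ be the $m$-th difference $\Delta_h^mf(x)$ if the segment $[x,x+mh]$ lies in $\Omega$, and zero otherwise. Set
$$\omega(f,t):=\sup_{|h|\le t}\|\Delta_h^m(f,\cdot,\Omega)\|_{\tau},\qquad \|f\|_{B^\alpha_\tau(L^\tau(\Omega))}:=\|f\|_\tau+\Big(\int_0^1[t^{-\alpha}\omega(f,t)]^\tau\frac{dt}t\Big)^{1/\tau}.$$

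In [1] only the nodes $x,x+h,\dots,x+mh$ must lie in $\Omega$, so differences may cross a crack. The two norms are equivalent on bounded $(\varepsilon,\delta)$-domains (Lemma 3.3). In general our space contains theirs. Our direct estimate therefore covers both versions, while the geometric lower bounds are not claimed for the node version.

We write $Y$ for $B^\alpha_\tau(L^\tau(\Omega))$. If $\alpha\in\mathbb N$, $\tau>1$ and $p<\infty$, then $Y$ may also be the Sobolev space $W^{\alpha,\tau}(\Omega)$. The worst-case error and the rate at depth $O(n^\theta)$ are
$$e^r(n,L;\Omega):=\sup_{\|f\|_Y\le1}\ \inf_{g\in\mathsf{RePU}^r_{n,L}}\|f-g\|_{L^p(\Omega)},$$
$$\beta^r_\theta(\Omega):=\sup\{\beta:\ e^r(n,Cn^\theta;\Omega)\le Cn^{-\beta}\text{ for some }C\text{ and all }n\}.$$

### 1.3. Main Result

For $p<\infty$ put
$$\gamma:=\frac{d-\lambda}{p\lambda},$$
with $\gamma=\infty$ if $\lambda=0$. Table 1 compares our results with earlier ones.

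| Domain | Smoothness | $p$ | Depth | Rate | Reference |
|---|---|---|---|---|---|
| cube | above critical, $\tau\ge1$ | $[1,\infty]$ | any | $2\alpha/d$ | [14, 21] |
| $(\varepsilon,\delta)$ or Lipschitz | critical | $(1,\infty)$ | $O(\log n)$ | $\ge\alpha/d$ | [1] |
| $(\varepsilon,\delta)$ | critical, $\alpha\ge d$ | $\infty$ | $O(\log n)$ | $\ge\alpha/d$ | [1] |
| inner uniform | critical | $[1,\infty)$ | $O(n^\theta)$ | $\min\{\alpha/d,(1+\theta)\gamma\}$ | Theorem 1.3 |
| inner uniform, not $(\varepsilon,\delta)$ | critical, $\alpha\ge d$ | $\infty$ | any | no decay | Theorem 1.4 |

*Table 1. ReLU rates. The last two rows refer to the worst bi-Lipschitz image of the given bounded domain.*

**Theorem 1.3 (Exact Rates).** *Let $\Omega$ be a bounded inner uniform domain, $1\le p<\infty$, $r\in\mathbb N$ and $0\le\theta\le1$.*

*(i) For every $\beta<(1+\theta)\gamma$ there is $C$ such that*
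$$e^r(n,Cn^\theta;\Omega)\le C\,(n^{-\alpha/d}+n^{-\beta}),\qquad n\in\mathbb N .$$

*(ii) For every $\eta>0$ there is a $(1+\eta)$-bi-Lipschitz map $T$, depending only on $\Omega$ and $\eta$, such that*
$$\beta^r_\theta(T\Omega)=\min\{\alpha/d,\ (1+\theta)\gamma\}\qquad\text{if } r=1\text{ or }\theta\in\{0,1\}.$$
*In the remaining cases $\beta^r_\theta(T\Omega)\le\min\{\alpha/d,(1+2\theta)\gamma,2\gamma\}$.*

Thus the embedding $Y\hookrightarrow A^{\alpha/d}_\infty(L^p,\mathsf{RePU}^r)$ into the approximation class of [1] holds on all bi-Lipschitz images of $\Omega$ if $\alpha/d<2\gamma$. It fails on $T\Omega$ if $\alpha/d>2\gamma$.

For $\gamma<\alpha/d<2\gamma$ the embedding holds on $T\Omega$ although $Y$ has no bounded extension operator there. Indeed, extension followed by part (i) on a cube would give the rate $\alpha/d$ at bounded depth, contrary to part (ii).

**Theorem 1.4 (Necessity of the $(\varepsilon,\delta)$-Condition).** *Let $p=\infty$, $\alpha\ge d$ and $r\in\mathbb N$. Let $\Omega$ be bounded and either inner uniform, or planar and simply connected. The following are equivalent.*

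*(a) $\Omega$ is an $(\varepsilon,\delta)$-domain.*

*(b) $\beta^r_1(T\Omega)=\alpha/d$ for every bi-Lipschitz map $T$.*

*(c) $e^r(n,n;T\Omega)\to0$ for every bi-Lipschitz map $T$.*

**Example 1.5 (A Crack).** The slit square $\Omega=(-1,1)^2\setminus([0,1)\times\{0\})$ has $\lambda=1$ and $\gamma=1/p$. On $\Omega$ itself the rate $\alpha/2$ is attained at bounded depth: apply part (i) to the two halves and switch according to the sign of $x_2$. The deformation in part (ii) therefore cannot be omitted.

On $T\Omega$, the ReLU rate for $W^{1,6/5}$ in $L^3$ is $\min\{1/2,(1+\theta)/3\}$. It equals the classical rate $1/2$ exactly when $\theta\ge1/2$. For $W^{1,3/2}$ in $L^6$, no depth gives a rate above $1/3$.

## 2. Preliminaries on Rectifier Networks

We need three constructions of Yang [21, Theorem 2.1, Lemma 4.4 and Theorem 4.6(1)], the last of which builds on [14]. We state them in terms of weights, using that a network of width $W$ and depth $L$ has $O(W^2L)$ weights.

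**Theorem 2.1 (Building Blocks [21]).** *Fix $b>0$ and $k\in\mathbb N$. ReLU networks can do the following.*

*(i) Approximate a fixed monomial on $[0,1]^d$ within $N^{-b}$, with $O(N^{1/2})$ weights and depth $O(1)$.*

*(ii) Return the index in $\{0,\dots,2^{\ell d}-1\}$ of the dyadic cube of level $\ell$ containing $u\in[0,1)^d$, outside a set of arbitrarily small measure, with $O(2^{2\ell/k})$ weights and depth $O(1)$.*

*(iii) Agree with $1_Z$ on $\{1,\dots,U\}$, for any $Z\subset\{1,\dots,U\}$ and $L\in\mathbb N$, with $O(\#Z/L+LU^{2/k})$ weights and depth $O(L)$.*

For the lower bounds, the *pattern* of $g$ on points $a_1,\dots,a_M$ is the word $(1_{\{g(a_i)>1/2\}})_i\in\{0,1\}^M$.

**Lemma 2.2 (Counting).** *For a suitable constant $C_r$ set*
$$v(r,n,L):=C_r\,n\log(2n)\cdot\begin{cases}L,&r=1,\\ \min\{L^2,n\},&r\ge2.\end{cases}$$
*The number of patterns of $\mathsf{RePU}^r_{n,L}$ on $M$ points is at most $(M+1)^{v(r,n,L)}$. It is also at most $C(r,n)M^{2n+1}$.*

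*Proof.* Delete hidden neurons without outgoing weights. At most $n$ hidden neurons and $2n+1$ parameters remain, arranged in one of $e^{O(n\log 2n)}$ architectures.

An identity neuron is a linear combination of $O(1)$ neurons $\rho_r$, because the shifts of $t^r=\rho_r(t)+(-1)^r\rho_r(-t)$ span the polynomials of degree at most $r$. By [2], an architecture with $O(n)$ parameters and $L$ layers has VC-dimension $O(nL\log2n)$ if $r=1$. For every $r$, its VC-dimension is $O(\min\{nL^2+nL\log 2n,\ n^2\})$. Sauer's lemma and a sum over architectures give the first bound.

For a fixed architecture, the pattern is determined by the signs of at most $C(n)M$ polynomials in the parameters, of degree at most $C(r,n)$. There is one polynomial for each point, neuron and on/off state of the network. Warren's theorem, in the form stated in [2], gives the second bound. ∎

Call $\sigma\in\{0,1\}^M$ *hard* for $a_1,\dots,a_M$ if it differs in at least $M/4$ places from every pattern of every class $\mathsf{RePU}^r_{n,L}$ with integers $r,n,L\le M$ and $v(r,n,L)\le M/\log^2M$. By Hoeffding's inequality, a random word fails to be hard with probability at most
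$$M^3(M+1)^{M/\log^2M}e^{-M/8}.$$
So for all large $M$, every family of $M$ points has a hard word.

We pass from patterns to $L^p$ by averaging over shifts; compare [14].

**Lemma 2.3 (Averaging).** *Let $B(a_i,s)\subset\Omega$ be disjoint balls, and let $f=\sigma_i$ on $B(a_i,s)$. Suppose $\sigma$ differs in at least $k\ge1$ places from every pattern of $\mathsf{RePU}^r_{n,L}$ on the centres. Then every $g$ in this class satisfies*
$$\|f-g\|_{L^p(\Omega)}\ge\tfrac12\,(k\,|B(0,s)|)^{1/p}.$$

*Proof.* For $|y|<s$, the function $g(\cdot+y)$ belongs to the class. Hence $|f-g|(a_i+y)\ge1/2$ for at least $k$ indices $i$. Integrate over $y$, or take the essential supremum if $p=\infty$. ∎

## 3. Besov Spaces and Cell Systems

### 3.1. Inner Uniform Domains

**Lemma 3.1 (Geometry).** *Let $\Omega$ be inner uniform. Its inner diameter $R_\Omega$ is finite and $\lambda(\Omega)<d$. The following hold with constants $c\le1\le C_0$ and $C$ depending only on $A$ and $d$.*

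*(i) For $x\in\Omega$ and $0<t\le R_\Omega$, there is $a$ with $\mathrm d_\Omega(x,a)\le t$ and $B(a,ct)\subset\Omega$.*

*(ii) For $\kappa\ge1$, a subset of $\Omega\cap B(z,\kappa t)$ with mutual inner distances at least $t$ has at most $C\kappa^d$ points.*

*(iii) Let $E\subset\Omega$ have Euclidean diameter at most $2\sqrt d\,t$. Suppose any two points of $E$ are linked by a finite chain in $E$ whose steps have inner distance less than $t$. Then $E$ has $\mathrm d_\Omega$-diameter at most $C_0t$. This applies to each component of $\Omega\cap B(z,t)$.*

*Proof.* The midpoint of the path in Definition 1.1 shows that $R_\Omega\le2A\operatorname{diam}\Omega$.

For (i), choose $y$ with $\mathrm d_\Omega(x,y)>R_\Omega/3$ and follow the path from $x$ to $y$ for length $t/6$. This gives $c=1/(6A)$.

For (ii), we may assume $t\le R_\Omega$. Apply (i) with $t/4$ at each point. The resulting balls are disjoint and lie in $B(z,(\kappa+1)t)$, so the bound follows by comparing volumes.

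For (iii), take a chain with the fewest points. Its nonconsecutive points have inner distance at least $t$, so (ii) bounds its length.

Finally, (i) shows that $\partial\Omega$ is porous, so its Assouad dimension is less than $d$ [9]. Since $K(s,R)$ lies within distance $s$ of $\partial\Omega$, the number $\lambda$ is at most this dimension. ∎

We also record a norm estimate valid on any domain. Let $0<t\lesssim1$. Suppose $f\in C^\infty(\Omega)$ satisfies $|\partial^\nu f|\lesssim t^{-|\nu|}$ for $|\nu|\le m$ and vanishes outside a set $E$. Then $\omega(f,h)^\tau\lesssim|E|\min\{1,h/t\}^{m\tau}$, and for both choices of $Y$,
$$\|f\|_Y\lesssim t^{-\alpha}|E|^{1/\tau}.\tag{3.1}$$

Fix $\phi\in C_c^\infty(B(0,1))$ with $0\le\phi\le1$ and $\phi=1$ on $B(0,1/2)$. Let $U_{x,t}$ be the component of $\Omega\cap B(x,t)$ containing $x$. As in [5], we cut off on a single component:
$$f_{x,t}:=\phi\big((\cdot-x)/t\big)\,1_{U_{x,t}}\in C^\infty(\Omega),\qquad\|f_{x,t}\|_Y\lesssim t^{d/p}.\tag{3.2}$$
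This function equals $1$ where $\mathrm d_\Omega(x,\cdot)<t/2$. If $\Omega$ is inner uniform, it vanishes where $\mathrm d_\Omega(x,\cdot)>C_0t$.

### 3.2. Cells

Until the end of Section 4, $\Omega$ is inner uniform and, after rescaling, contained in $[0,1)^d$.

Let $Q$ be a dyadic cube of level $j\ge0$. Call two points of $Q\cap\Omega$ equivalent if a chain in $Q\cap\Omega$ links them with steps of inner distance less than $2^{-j}$. The equivalence classes are the *cells* of $Q$. A cell $S$ is always considered together with its cube $Q_S$. Cells are relatively open in $Q\cap\Omega$, and by Lemma 3.1 they have the following properties.

- Each cube has $O(1)$ cells, each of inner diameter $O(2^{-j})$.
- Distinct cells of the same cube are at inner distance at least $2^{-j}$.
- A cell $S$ of level $j\ge1$ lies in a unique cell $S'$ of level $j-1$.

Choose $x_S\in S$. By Lemma 3.1(i), there is a cube $I_S\subset\Omega$ of side $c_12^{-j}$, with a fixed $c_1\le1/2$, whose centre is within inner distance $2^{-j}$ of $x_S$.

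For $f\in Y$, let $P_S$ be a best approximation to $f$ on $I_S$ by polynomials of degree less than $m$. We take it in $L^\tau$ in the Besov case and in $L^1$ in the Sobolev case. Put $\pi_S:=P_S-P_{S'}$, with $\pi_S:=P_S$ at level $0$, and
$$f_j:=\sum_{S\text{ of level }j}P_S1_S=\sum_{S\text{ of level}\le j}\pi_S1_S .$$

Consider the Besov case. Whitney's inequality with the averaged modulus [4] states that, for a cube $I$ of side $t$ and any $\tau>0$,
$$\inf_{\deg P<m}\|f-P\|^\tau_{L^\tau(I)}\lesssim t^{-d}\int_{|h|\le t}\int_I|\Delta_h^m(f,x,I)|^\tau\,dx\,dh .$$

Let $S$ have level $j$, let $\tilde S$ have level $j$ or $j-1$, and suppose $\mathrm d_\Omega(x_S,x_{\tilde S})\lesssim2^{-j}$. The path of Definition 1.1 between the centres of $I_S$ and $I_{\tilde S}$ has length $\lesssim2^{-j}$. It stays at distance $\gtrsim2^{-j}$ from $\partial\Omega$, since its endpoints do.

Hence $I_S$ and $I_{\tilde S}$ are linked by $O(1)$ cubes in $\Omega$, with sides comparable to and at most $2^{-j}$, such that consecutive cubes share a cube of comparable size. Apply Whitney's inequality on each cube and compare the polynomials on the overlaps. By the equivalence of norms on polynomials,
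$$\|P_S-P_{\tilde S}\|^\tau_{L^\infty(B_S)}\lesssim2^{jd}\int_{B_S}F_j,\qquad F_j(x):=2^{jd}\int_{|h|\le2^{-j}}|\Delta_h^m(f,x,\Omega)|^\tau dh.\tag{3.3}$$
Here $B_S:=B(x_S,C2^{-j})$ with $C$ sufficiently large. The balls of one level have bounded overlap, and $\int F_j\lesssim\omega(f,2^{-j})^\tau$.

If $S$ meets a fixed compact set $E\subset\Omega$ and $j$ is large, then a single cube in $\Omega$ of side $O(2^{-j})$ contains $S\cup I_S$. Therefore
$$\|f-f_j\|_{L^\tau(E)}\lesssim\omega(f,C2^{-j})\to0.\tag{3.4}$$

We also use an observation of Temlyakov [17]. If $Q_1,\dots,Q_N$ are dyadic cubes, each repeated $O(1)$ times, and $p<\infty$, then
$$\Big\|\sum_i|Q_i|^{-1/p}1_{Q_i}\Big\|_p\lesssim N^{1/p}.\tag{3.5}$$
This holds because at every point the sum is comparable to its largest term.

**Lemma 3.2 (Cell Expansion).** *Let $p<\infty$ and $\|f\|_Y\le1$. The cells with $\pi_S\neq0$ can be listed as $S_1,S_2,\dots$, with cubes $Q_i$ and polynomials $\pi_i$, so that*
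$$c_i:=|Q_i|^{1/p}\|\pi_i\|_{L^\infty(Q_i)}\lesssim i^{-1/\tau},\qquad\Big\|f-\sum_{i\le N}\pi_i1_{S_i}\Big\|_{L^p(\Omega)}\lesssim N^{-\alpha/d}.$$

*Proof.* Write $c_S$ for the coefficient of a cell $S$. In the Besov case, (3.3) and $1-\tau/p=\alpha\tau/d$ give
$$\sum_Sc_S^\tau\lesssim\|f\|_\tau^\tau+\sum_{j\ge1}2^{j\alpha\tau}\omega(f,2^{-j})^\tau\lesssim1 .$$

In the Sobolev case, set $F:=1_\Omega\sum_{|\nu|\le\alpha}|\partial^\nu f|$, and let $\mathcal M$ be the maximal operator. The Bramble–Hilbert inequality in $L^1$, applied along the same chains, gives $c_S\lesssim|Q_S|^{1/\tau}\inf_{Q_S}\mathcal MF$. It also gives $f_j\to f$ in $L^1_{\rm loc}(\Omega)$. If each cube of a finite family $\mathcal Q$ has a cell with $c_S>t$, then
$$\#\mathcal Q=\int\sum_{Q\in\mathcal Q}|Q|^{-1}1_Q\le2\int\max_{Q\in\mathcal Q}|Q|^{-1}1_Q\lesssim t^{-\tau}\|\mathcal MF\|_\tau^\tau\lesssim t^{-\tau}.$$

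In both cases the decreasing rearrangement satisfies $c_i\lesssim i^{-1/\tau}$. By (3.5), the sum of $|\pi_i|1_{S_i}$ over $2^k\le i<2^{k+1}$ has $L^p$-norm $\lesssim2^{-k\alpha/d}$. So the series converges unconditionally in $L^p$, with the stated tail bound. Its sum is $f$, because $f_j\to f$ locally. ∎

**Lemma 3.3 (Nodes and Segments).** *On a bounded $(\varepsilon,\delta)$-domain, our Besov norm is equivalent to that of [1].*

*Proof.* Let $\tilde\omega\ge\omega$ be the modulus defined with nodes. Suppose $|h|\le2^{-j}$ and the nodes $x+kh$, $0\le k\le m$, lie in cells $S^k$ of level $j$. Then
$$|\Delta_h^mf_j(x)|\lesssim\sum_k|P_{S^k}-P_{S^0}|(x+kh).$$
By quasiconvexity, (3.3) applies to each term. Thus $\tilde\omega(f_j,2^{-j})\lesssim\omega(f,2^{-j})$.

Estimate (3.3) also gives $\|f_i-f_{i-1}\|_\tau\lesssim\omega(f,2^{-i})$. With $\tau_*=\min\{\tau,1\}$ and (3.4), we obtain
$$\tilde\omega(f,2^{-j})^{\tau_*}\lesssim\sum_{i\ge j}\omega(f,2^{-i})^{\tau_*}.$$
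The discrete Hardy inequality completes the proof. ∎

## 4. Direct Estimates

By Lemma 3.2, piecewise polynomials adapted to $\Omega$ have the rate $\alpha/d$. A network must also describe the cells. We first replace each cell by a union of cubes, its *mask*, and then store all masks in a few shared lookup networks.

**Lemma 4.1 (Masks).** *Let $p<\infty$, $0<\gamma'<\gamma$, $\|f\|_Y\le1$ and $H\ge N\ge2$. There are sets $E_i\subset Q_i$ such that*
$$f_{N,H}:=\sum_{i\le N}\pi_i1_{E_i}\qquad\text{satisfies}\qquad\|f-f_{N,H}\|_{L^p(\Omega)}\lesssim N^{-\alpha/d}+H^{-\gamma'}.$$
*Each $E_i$ is a disjoint union of dyadic cubes at most $O(\log H)$ levels finer than $Q_i$. The total number of these cubes is $O(H)$.*

*Proof.* Increasing $\gamma'$ slightly, we may assume $\gamma'\ne\alpha/d$. Choose $\lambda<\mu<\mu'$ with $(d-\mu)/(p\mu')=\gamma'$.

Let $S$ be a cell of level $j$. Call a dyadic subcube of $Q_S$ *mixed* if it meets both $S$ and $\Omega\setminus S$. Call it *pure* if it meets $S$ but not $\Omega\setminus S$. A mixed cube of level $j+\ell$ meets two cells of $Q_S$, and hence meets $K(\sqrt d\,2^{-j-\ell},2^{-j})$ once $2^\ell>\sqrt d$. By Definition 1.2 there are $O(2^{\ell\mu})$ such cubes.

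Let $E(S,\ell)$ be the union of the maximal pure cubes of level at most $j+\ell$. Each of them is $Q_S$ or a child of a mixed cube, so their number is also $O(2^{\ell\mu})$. On $\Omega$, the functions $1_S$ and $1_{E(S,\ell)}$ differ only on mixed cubes of level $j+\ell$.

For $i\le N$ with $2^k\le i<2^{k+1}$, set
$$E_i:=E(S_i,\ell_k),\qquad\ell_k:=\big\lceil\log_2(H2^{-k})/\mu'\big\rceil .$$
The total number of cubes is $\lesssim\sum_{2^k\le N}2^k(H2^{-k})^{\mu/\mu'}\lesssim H$.

On a cube $Q\subset Q_i$ that is $\ell_k$ levels finer, $|\pi_i|\le c_i2^{-\ell_kd/p}|Q|^{-1/p}$. Within one block, $Q$ determines $Q_i$ and so occurs $O(1)$ times. By (3.5), the error caused by the masks of block $k$ is
$$\lesssim2^{-k/\tau}2^{-\ell_kd/p}\big(2^k2^{\ell_k\mu}\big)^{1/p}\le2^{-k\alpha/d}(H2^{-k})^{-\gamma'}.$$
The sum over $2^k\le N$ is $O(H^{-\gamma'})$ if $\gamma'<\alpha/d$, and $O(N^{-\alpha/d})$ otherwise. Lemma 3.2 bounds the remaining terms. ∎

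**Lemma 4.2 (Complexity of Masked Sums).** *Let either $\theta=0$ and $H=N$, or $0<2\xi<\theta\le1$ and $H=N^{1+\theta-2\xi}$. Then a ReLU network with $O(N)$ weights and depth $O(N^\theta)$ approximates $f_{N,H}$ in $L^p([0,1)^d)$ with error $O(N^{-\alpha/d})$.*

*Proof.* Our networks will compute the stated quantities outside a set of arbitrarily small measure, with size independent of that measure. This suffices: clipping the final output to an interval containing the range of the intended function costs $O(1)$ weights and makes the resulting $L^p$-error arbitrarily small. In this sense the indicator of a cube costs $O(1)$ weights. Below, $b$ is a large constant depending on $\alpha,d,p$.

*Step 1: selecting one cube.* Let $(Q_i)_{i\in I}$ be any $O(N)$ distinct dyadic cubes, indexed by positive integers. Let $u_i:Q_i\to[0,1)^d$ be the affine rescalings, and let $q_i=\sum_{|\nu|<m}q_{i\nu}u_i^\nu$ be polynomials. Define
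$$\chi_i:=1_{Q_i}-\sum_l1_{Q_l},$$
where $Q_l$ runs over the maximal cubes of the family strictly contained in $Q_i$. The $\chi_i$ are indicators of disjoint sets. Each cube is subtracted at most once, so together they cost $O(\#I)$ weights and bounded depth. The same holds for
$$\iota:=\sum_i i\,\chi_i,\qquad u:=\sum_i\rho_1\big(u_i-\Lambda(1-\chi_i)\big),$$
where $\rho_1$ acts componentwise. For large $\Lambda$, we have $\iota=i$ and $u=u_i$ wherever $\chi_i=1$.

Let $g_\nu$ approximate the monomial $u^\nu$ within $N^{-b}$ as in Theorem 2.1(i), clipped to $[0,1]$. Let $w$ be a $[0,1]$-valued function that takes only the values $0$ and $1$ on $\bigcup_iQ_i$. Then
$$\sum_{i,\nu}q_{i\nu}\,\rho_1\big(g_\nu(u)+\chi_i+w-2\big)\tag{4.1}$$
approximates $w\sum_iq_i\chi_i$ with $L^p$-error
$$\lesssim N^{-b}\sum_i|Q_i|^{1/p}\|q_i\|_{L^\infty(Q_i)}.\tag{4.2}$$
Apart from the computation of $w$, this takes $O(\#I+N^{1/2})$ weights and bounded depth.

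*Step 2: the case $\theta=0$.* Apply Step 1 with $w=1$ to the $O(N)$ distinct cubes occurring in the masks. To such a cube $Q$, assign the sum of those $\pi_i$ for which one of the cubes of $E_i$ contains $Q$. The function approximated by (4.1) is then $f_{N,N}$. Each summand in (4.2) is at most $\sum_{i\le N}c_i\lesssim N$, so the error is $O(N^{2-b})$.

*Step 3: the case $\theta>0$.* Let $J=\lceil b\log_2N\rceil$. Split $\{1,\dots,N\}$ into $O(J)$ classes such that, within a class, the cubes $Q_i$ of Lemma 3.2 are distinct and their levels are congruent modulo $J$. Apply Step 1 to each class with $q_i=\pi_i$.

The subset of $Q_i$ on which $\chi_i=0$ has measure at most $N2^{-J}|Q_i|$. Replacing every $1_{E_i}$ by $1_{E_i}\chi_i$ therefore changes $f_{N,H}$ by $O(N^{1+(1-b)/p})$ in $L^p$.

It remains to compute $w(x)=1_{E_{\iota(x)}}(x)$ for each class. For each relative level $\ell=O(\log N)$, compute the index $j_\ell(u)$ of Theorem 2.1(ii). The integer
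$$\iota+Nj_\ell(u)\in\{1,\dots,U\},\qquad U=N^{O(1)},$$
identifies $\iota$ and the subcube of $Q_\iota$ of relative level $\ell$ containing $x$. Let $Z_\ell$ be the set of integers corresponding to cubes of the masks, so that $\#Z_\ell\lesssim H$. Since the cubes of each mask are disjoint,
$$w=\sum_\ell1_{Z_\ell}\big(\iota+Nj_\ell(u)\big)\qquad\text{on }\bigcup_iQ_i .$$

Use Theorem 2.1(ii) and (iii) with $L=\lceil N^{\theta-\xi}\rceil$ and a fixed $k$ such that $U^{2/k}\le N^{\xi/2}$. Each term then costs $O(N^{1-\xi/2})$ weights and depth $O(L)$. Clip the sum to $[0,1]$.

Over all classes there are $O(\log^2N)$ terms, which we compute in parallel. Alongside these deep layers we carry only $x$, at a cost of $O(L)$ weights, and we recompute $u$ and the $\chi_i$ before applying (4.1). The total number of weights is
$$O\big(N+N^{1/2}\log N+N^{1-\xi/2}\log^2N\big)=O(N).$$
For large $b$, all errors above are $O(N^{-\alpha/d})$. ∎

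*Proof of Theorem 1.3(i).* For $r=1$, combine Lemmas 4.1 and 4.2 with $N$ proportional to $n$, $\gamma'$ close to $\gamma$ (or large, if $\gamma=\infty$) and $\xi$ small. For small $n$ use the zero function, since $\|f\|_p\lesssim\|f\|_Y$ by Lemma 3.2.

For $r\ge2$, the functions $(r!\,h^{r-1})^{-1}\Delta_h^{r-1}\rho_r$ converge uniformly to $\rho_1$ as $h\to0$. Hence every element of $\mathsf{RePU}^1_{n,L}$ is a uniform limit of elements of $\mathsf{RePU}^r_{r^2n,L}$. ∎

## 5. Optimality of the Rates

The first term in the minimum does not depend on the geometry. For completeness we prove it, adapting the counting arguments of Sontag [16] and Siegel [15].

**Lemma 5.1 (Interior Bound).** *On every domain, $e^r(n,n;\Omega)\gtrsim n^{-\alpha/d}$.*

*Proof.* Take $M$ distinct points $a_i\in\Omega$. At least $(M/4n)^{4n}$ words have exactly $4n$ ones. By Lemma 2.2, at most $C(r,n)M^{3n}$ words differ from some pattern in fewer than $n$ places. So for large $M$, some word $\sigma$ with $4n$ ones differs from every pattern in at least $n$ places.

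Let $f=\sum_i\sigma_i\phi((\cdot-a_i)/s)$ with $s$ small. By (3.1), $\|f\|_Y\lesssim n^{1/\tau}s^{d/p}$. By Lemma 2.3, its approximation error is $\gtrsim n^{1/p}s^{d/p}$. Divide the two bounds. ∎

For the second term we write hard words into the domain, by exchanging its two sides at selected places. The tool is the classical spiral map; see John [7].

**Lemma 5.2 (Twists).** *Let $0<\eta\le1$ and $\Lambda=e^{\pi/\eta}$. Let $z\in\mathbb R^d$, let $t_1,\dots,t_M>0$ satisfy $t_{i+1}\ge\Lambda t_i$, and let $O_1,\dots,O_M\in SO(d)$. There is a $(1+\eta)$-bi-Lipschitz map that rotates the sphere $\partial B(z,t_i)$ by $O_i$, for each $i$, and is the identity outside $B(z,\Lambda t_M)$.*

*Proof.* Let $O_{M+1}$ be the identity, and write $O_{i+1}=O_i\exp X_i$ with $X_i$ skew-symmetric and $\|X_i\|\le\pi$. Define
$$O(t):=O_i\exp\Big(\frac{\log(t/t_i)}{\log\Lambda}X_i\Big),\qquad t_i\le t\le\Lambda t_i,$$
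and extend $O$ continuously by constants. Then $t\|O'(t)\|\le\eta$ almost everywhere. Hence the map $z+y\mapsto z+O(|y|)y$ and its inverse $z+y\mapsto z+O(|y|)^{\mathsf T}y$ are $(1+\eta)$-Lipschitz. ∎

Let $\Omega$ be inner uniform. Its $2$-bi-Lipschitz images are inner uniform with constant $4A$, and we fix the corresponding constants $c,C_0$ of Lemma 3.1.

A domain $D$ *carries a code of length $M$ at scales $(s,t)$* if there are a point $x\in D$, disjoint balls $B(a_i,s)\subset D$ for $i\le M$, and a hard word $\sigma$ for their centres, such that for $y\in B(a_i,s)$,
$$\mathrm d_D(x,y)<t\quad\text{if }\sigma_i=1,\qquad\mathrm d_D(x,y)>8C_0t\quad\text{if }\sigma_i=0 .$$

**Lemma 5.3 (Writing a Code).** *Let $D$ be a $2$-bi-Lipschitz image of $\Omega$, let $0<\eta\le1$ and let $M_0\in\mathbb N$. Assume that (i) $0<\mu<\lambda(\Omega)$, or (ii) $\Omega$ is not quasiconvex.*

*Then there is a $(1+\eta)$-bi-Lipschitz map $V$, moving points by at most $\eta$, such that $VD$ carries a code of length $M\ge M_0$ at scales $(s_0,t)$ with $t\le R_\Omega$. In case (i), moreover, $M\ge(t/s_0)^\mu$.*

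*Proof.* In each case we choose $s<R\le R_D$ with $R/s$ arbitrarily large, so that $s$ is arbitrarily small. Put $t=R/(32C_0)$ and assume $s<t/12$. We shall find $x\in D$ and points $a_i,b_i$, with the $a_i$ at mutual distances at least $s$, such that
$$B(a_i,cs)\cup B(b_i,cs)\subset D,\qquad\mathrm d_D(x,a_i)\le t/3,\qquad\mathrm d_D(x,b_i)\ge R-t/3.\tag{5.1}$$
For every word $\sigma$ we shall also find an admissible map $V$ with
$$Va_i=a_i\quad\text{if }\sigma_i=1,\qquad Vb_i=a_i\quad\text{if }\sigma_i=0.\tag{5.2}$$

*Case (i): many places at one scale.* Fix $\mu<\mu'<\lambda(\Omega)=\lambda(D)$. There are $s$-separated sets in $K(s,R)\cap B(z,R)$ with at least $(R/s)^{\mu'}$ points and with $R/s$ arbitrarily large. By Lemma 3.1(ii), a fixed proportion of such a set lies within inner distance $t/4$ of one point $x$.

Thin out this subset until its mutual distances exceed $6\Lambda s$, where $\Lambda=e^{\pi/\eta}$. At least $c(\eta)(R/s)^{\mu'}$ points $x_1,\dots,x_M$ remain. Each has a partner $y_i$ with $|x_i-y_i|\le s$ and $\mathrm d_D(x_i,y_i)\ge R$.

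Apply Lemma 3.1(i) at scale $s$ to $x_i$ and $y_i$. This gives $a_i$ and $b_i$ satisfying (5.1). By Lemma 5.2, a twist about the midpoint of $a_i$ and $b_i$ sends $b_i$ to $a_i$ and is the identity outside $B(x_i,3\Lambda s)$. These balls are disjoint. Performing the twists with $\sigma_i=0$ therefore gives a $(1+\eta)$-bi-Lipschitz map satisfying (5.2). It moves points by at most $6\Lambda s$.

*Case (ii): many scales at one place.* Fix a large $M\ge M_0$. Since $D$ is not quasiconvex, there are $x,y\in D$ with $s=|x-y|$ and $R=\mathrm d_D(x,y)$ such that $R/s$ is arbitrarily large. Put $t_i=\Lambda^is$ for $i\le M$, and assume $C_0t_M\le t/3$.

By Lemma 3.1(iii), the path of Definition 1.1 from $x$ to $y$ leaves $B(x,t_i)$. Let $a_i$ be its first point and $b_i$ its last point on $\partial B(x,t_i)$. The same lemma gives $\mathrm d_D(x,a_i)\le C_0t_i$ and $\mathrm d_D(y,b_i)\le C_0t_i$. Both points are at distance at least $s$ from both ends of the path, so (5.1) holds. A single twist about $x$, with suitable rotations $O_i$, gives (5.2). It moves points by at most $2\Lambda^{M+1}s$.

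*Conclusion.* Choose $\sigma$ hard for $a_1,\dots,a_M$, and put $s_0=cs/2$. The inverse of $V$ maps $B(a_i,s_0)$ into $B(a_i,cs)$ if $\sigma_i=1$, and into $B(b_i,cs)$ if $\sigma_i=0$. Hence these disjoint balls lie in $VD$.

If $\sigma_i=1$, the points of $B(a_i,s_0)$ have inner distance at most $2(t/3+s)<t$ from $Vx$. If $\sigma_i=0$, that distance is at least $(R-t/2)/2>R/4=8C_0t$. So $VD$ carries a code. For large $R/s$ the displacement is at most $\eta$, and in case (i) we also have $M\ge\max\{M_0,(t/s_0)^\mu\}$. ∎

We now write infinitely many codes into a single domain.

**Lemma 5.4 (A Single Deformation).** *Let $\Omega$ be inner uniform and not quasiconvex, and let $0<\eta\le1$. There are a $(1+\eta)$-bi-Lipschitz map $T$, integers $M_k\to\infty$ and scales $(s_k,t_k)$, all independent of $\alpha$ and $p$, such that*
$$e^r(n,L;T\Omega)\gtrsim\big(M_k(s_k/t_k)^d\big)^{1/p}\tag{5.3}$$
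*whenever $r,n,L\le M_k$ and $v(r,n,L)\le M_k/\log^2M_k$. The implied constant is independent of $k,r,n,L$. If $\lambda>0$, we may also require $M_k\ge(t_k/s_k)^{\mu_k}$ with $\mu_k\uparrow\lambda$.*

*Proof.* Starting from $T_0=\mathrm{id}$, apply Lemma 5.3 to $T_{k-1}\Omega$ with parameters $\eta_k$ and $M_0=k$. Use case (i) with $\mu_k\uparrow\lambda$ if $\lambda>0$, and case (ii) otherwise. This gives $V_k$ such that, with $T_k=V_k\circ T_{k-1}$, the domain $T_k\Omega$ carries a code of length $M_k$ at scales $(s_k,t_k)$. Choose the $\eta_k$ successively so small that
$$\prod_k(1+\eta_k)\le1+\eta,\qquad\sum_{l>k}\eta_l<s_k/2\quad\text{for all }k.$$
Then $T_k$ converges uniformly to a $(1+\eta)$-bi-Lipschitz map $T$. The map $W=T\circ T_k^{-1}$ is $2$-bi-Lipschitz and moves points by less than $s_k/2$.

Let $x,a_i,\sigma$ belong to the $k$-th code. Then $B(a_i,s_k/2)\subset W(B(a_i,s_k))\subset T\Omega$. On this smaller ball, the inner distance from $Wx$ in $T\Omega$ is less than $2t_k$ if $\sigma_i=1$, and greater than $4C_0t_k$ if $\sigma_i=0$.

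The function $f_{Wx,4t_k}$ from (3.2), formed in $T\Omega$, therefore equals $\sigma_i$ on $B(a_i,s_k/2)$. Its norm in $Y$ is $\lesssim t_k^{d/p}$. Since $\sigma$ is hard, Lemma 2.3 shows that its approximation error is $\gtrsim(M_ks_k^d)^{1/p}$. ∎

*Proof of Theorem 1.3(ii).* Part (i) applies on every bi-Lipschitz image, with the same $\gamma$. Lemma 5.1 bounds every rate by $\alpha/d$. If $\lambda=0$, we may thus take $T=\mathrm{id}$.

If $\lambda>0$, then $\Omega$ is not quasiconvex, and we take $T$ from Lemma 5.4. The right side of (5.3) is at least
$$M_k^{(1-d/\mu_k)/p}=M_k^{-\gamma+o(1)}.$$
Let $\kappa=1+\theta$ if $r=1$, and $\kappa=\min\{1+2\theta,2\}$ if $r\ge2$. For every fixed $C$, we have $v(r,n,\lfloor Cn^\theta\rfloor)\lesssim n^\kappa\log2n$. So for $\xi>0$ and large $k$, estimate (5.3) applies with $n_k=\lfloor M_k^{1/(\kappa+\xi)}\rfloor$ and gives
$$e^r(n_k,Cn_k^\theta;T\Omega)\ge n_k^{-(\kappa+\xi)\gamma+o(1)}.$$
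Letting $\xi\to0$ yields $\beta^r_\theta(T\Omega)\le\kappa\gamma$. ∎

It remains to treat planar domains that are not inner uniform. The next lemma is a Besov version of a theorem of Buckley and Koskela [3]. Its measure density step follows an idea used in [6].

**Lemma 5.5 (Planar Domains).** *Let $\Omega\subset\mathbb R^2$ be bounded and simply connected. Let $p<\infty$, or let $p=\infty$ and $\alpha\ge2$. If $B^\alpha_\tau(L^\tau(\Omega))\subset L^p(\Omega)$, then $\Omega$ is inner uniform.*

*Proof.* Let $Y$ be the Besov space. By the closed graph theorem, $\|f\|_p\lesssim\|f\|_Y$. We use the following criterion. If every straight crosscut of length $s$ cuts off a side of diameter $O(s)$, then $\Omega$ is a John domain [11], and hence inner uniform [19].

Suppose the criterion fails. Then there is a sequence of straight crosscuts, with an endpoint $a$ and length $s\to0$, such that the diameters of both sides divided by $s$ tend to infinity. Let $G$ be the side not containing a fixed point of $\Omega$. Every compact connected subset of $\Omega$ eventually misses the crosscut, so $|G|\to0$.

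Put $R=\operatorname{diam}G$ and $\zeta=s/R\to0$. Choose $x\in G$ with $|x-a|\ge R/3$, and set
$$f:=\big(1-\phi((\cdot-a)/(4s))\big)1_G\in C^\infty(\Omega).$$
This function is constant on every segment in $\Omega$ that misses $B(a,4s)$. For $|h|\le s$, its differences are $O((|h|/s)^m)$ and vanish outside a set of measure $O(s^2)$. For $|h|>s$, a nonzero difference requires the segment to meet $B(a,4s)$ and to have a node in $G$. This happens on a set of measure $O(s\min\{|h|,R\})$. With $b=\alpha\tau$, we obtain
$$\|f\|_Y^\tau\lesssim|G|+R^{2-b}\Big(\zeta^{2-b}+\zeta\int_\zeta^\infty t^{-b-1}\min\{t,1\}\,dt\Big).\tag{5.4}$$

Let $p<\infty$, so that $b<2$. Since $|G|\lesssim|G|^{b/2}R^{2-b}$, the right side of (5.4) is $o(R^{2-b})$. Thus $\|f\|_Y=o(R^{2/p})$.

Now put $q(t)=|U_{x,t}|/t^2$. The embedding and (3.1), applied to $f_{x,t}$, give $q(t/2)\le Cq(t)^{p/\tau}$. As $p/\tau>1$, a sufficiently small value of $q(t)$ would force $q(2^{-j}t)\to0$. But $q=\pi$ near zero, so $q\gtrsim1$ uniformly for $t\le\operatorname{diam}\Omega$. Since $f=1$ on $U_{x,R/4}$ for small $\zeta$, we get $\|f\|_p\gtrsim R^{2/p}$, a contradiction.

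Let $p=\infty$, so that $b=2$ and $m\ge3$. Replace $f$ by $\tilde f=R^{-2}\langle\cdot-a,x-a\rangle f$. Then $\tilde f(x)\ge1/9$, and $\tilde f$ is affine on segments that miss $B(a,4s)$. The bounds for the differences gain the factor $\min\{\max\{|h|,s\}/R,1\}$. Therefore
$$\|\tilde f\|_Y^\tau\lesssim|G|+\zeta^\tau+\zeta\int_\zeta^\infty t^{-3}\min\{t,1\}^{1+\tau}dt\to0,$$
again a contradiction. ∎

*Proof of Theorem 1.4.* Assume (a). Every bi-Lipschitz image is then an $(\varepsilon,\delta)$-domain, on which our norm is equivalent to that of [1] by Lemma 3.3. As $\tau=d/\alpha\le1$, the functions in $Y$ have continuous representatives. The direct estimate [1, Lemma 4.2] gives uniform errors $O(n^{-\beta})$ for every $\beta<\alpha/d$. Together with Lemma 5.1, this proves (b). Clearly (b) implies (c).

Assume (c). Networks are bounded on $\Omega$, so $Y\subset L^\infty(\Omega)$. By Lemma 5.5, $\Omega$ is inner uniform in the planar case as well. If $\Omega$ were not quasiconvex, (5.3) with $p=\infty$ would give $\inf_ne^r(n,n;T\Omega)>0$, contrary to (c). Hence (a) holds. ∎

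**Remark 5.6 (What Remains Open).** Theorem 1.3 determines exponents, and its geometric lower bound holds along a sequence of values of $n$. It does not decide whether the error is $O(n^{-\alpha/d})$ when $\alpha/d=(1+\theta)\gamma$. For $r\ge2$ and $0<\theta<1$, the gap between $1+\theta$ and $\min\{1+2\theta,2\}$ reflects the gap between the known VC-dimension bounds for piecewise polynomial networks [2].
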